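# THE COST OF EXACT REVERSE PIVOTING IN QR FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Pan and Tang bound singular values by means of pivoted blocks. They relax their pivoting conditions by a factor $f$, partly because they saw no cheap exact method for reverse pivoting. We prove lower bounds for the exact conditions, valid for computation trees over the real numbers with randomization and two-sided error. Deciding whether the last column of an $n\times n$ triangular matrix is a reverse pivot takes $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. This holds even if the matrix comes from Golub's pivoting and has condition number below 5. Recognizing a pivoted block of order $k\ge3$ costs at least a constant times the border rank of a $k\times k$ by $k\times n$ matrix product.

If the leading block may be preprocessed free of charge, then for almost every block an exact test of one appended column, with error probability $\delta$, must read an expected $(1-2\delta)k(k+1)/2$ stored numbers in the worst case. This is sharp. Finally, a deterministic estimator of the smallest singular value with any guaranteed factor needs $k(k-1)/2$ operations for one appended column, for some possibly very ill-conditioned block.

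*AMS subject classification:* 65F35, 65Y20, 68Q17, 15A23.

*Key words:* Rank-revealing QR factorization, reverse pivoting, randomized computation trees, border rank, dynamic condition estimation.

## 1 Introduction.

Pan and Tang [15] studied factorizations

$$A\Pi=QR=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R\in\mathbb R^{n\times n},\quad R_{11}\in\mathbb R^{k\times k},$$

in which $R_{11}$ is a *pivoted block*. For nonsingular $R_{11}$, this means that no exchange of one of the first $k$ columns with a later column increases $|\det R_{11}|$. They proved that in this case

$$\sigma_{\min}(R_{11})\ge\frac{\sigma_k(A)}{\sqrt{k(n-k+1)}},\qquad \sigma_{\max}(R_{22})\le\sqrt{(k+1)(n-k)}\,\sigma_{k+1}(A).$$

Their theory combines two kinds of pivot. Golub's pivot is a longest column of $R$, and is found in $O(n^2)$ operations. Column $l$ is a *reverse pivot*, in the sense of Stewart [17], if row $l$ of $R^{-1}$ is a longest row. The reverse pivoted magnitude is $\tau(R)=1/\max_l\|e_l^TR^{-1}\|_2$. By [15, Theorem 3.2], $R_{11}$ is pivoted exactly when every later column, on being moved to position $k+1$, passes the test

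$$\tau(\bar R_{11})=|\beta|,\qquad \bar R_{11}=\begin{pmatrix}R_{11}&b\\0&\beta\end{pmatrix}.\tag{1.1}$$

Pan and Tang remark that exact reverse pivoting appears to be no cheaper than forming the inverse. Their Algorithms 2 and 3 therefore relax (1.1) by a factor $f$ and use dynamic condition estimators costing $O(k)$ per column. These overestimate $\sigma_{\min}(\bar R_{11})$ by a factor $M$ which is observed, but not proved, to be at most 4 in general.

We show how little these compromises can be improved in exact real arithmetic.

* An exact reverse pivot costs $\Omega(n^\omega)$ operations, even with error probability $1/3$ and on well-conditioned, Golub-pivoted input (Theorem 3.1). Inversion thus has the optimal exponent. For any fixed $f<1$, in contrast, a random sketch needs only $O(n^2\log n)$ operations. Theorem 3.2 gives the corresponding bound for pivoted blocks.
* For almost every $R_{11}$, no preprocessing, randomized or not, reduces the cost of the test (1.1) below order $k^2$. We find the exact number of stored values that must be read (Theorem 4.1).
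* No deterministic $O(k)$ estimator guarantees $M\le4$, or any finite $M$, for all blocks (Theorem 4.2).

The first bound is superquadratic if $\omega>2$. The other two do not depend on $\omega$.

The closest earlier result is Chen's theorem [4] that deterministic verification of a real matrix product costs $\Omega(n^\omega)$. It follows work of Bürgisser, Karpinski and Lickteig [2] on other matrix problems, and of Demmel, Diament and Malajovich [5], who related condition estimation to testing whether a product is zero. A deterministic bound for reverse pivoting can be deduced from [4]. A randomized bound cannot be obtained by such a reduction, because Freivalds' test [8] verifies products in $O(n^2)$ operations. Nor is any single comparison difficult, since two rows of $R^{-1}$ also cost $O(n^2)$. The difficulty arises only when many rows are nearly tied. For related problems there are conditional bounds, based on triangle detection [14] and on the online matrix-vector conjecture [12].

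We borrow three ideas. Taking leading terms near a vertex comes from the lower bounds for randomized trees of Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [10] and Grigoriev [9]. Those bounds are logarithmic in the number of faces, and so are only linear in $k$ for the parallelepiped defined by (1.1). Differentiating through an auxiliary optimization problem to reach border rank is also the method of [4]. Counting stored constants by transcendence degree is classical [1, Chapter 5]; see [3] for randomized membership tests of generic algebraic sets.

Section 2 describes the model and the behavior of an algorithm near a multiple tie. Section 3 treats reverse pivots and pivoted blocks, and Section 4 treats preprocessed blocks. Section 5 records the corresponding algorithms. Section 6 contains concluding remarks.

## 2 Near ties.

DEFINITION 2.1. *A deterministic algorithm is a finite computation tree with real inputs. A node reads a stored real constant, applies one of $+,-,\times,/,\sqrt{\ }$ to inputs or earlier values, or branches on the sign (negative, zero or positive) of such a value. A leaf returns a label or an earlier value. An illegal operation ends the run without an answer. The cost is the depth of the tree.*

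*A randomized algorithm is a random tree, drawn independently of the input. It has error $\delta$ if it answers each admissible input correctly with probability at least $1-\delta$. It has cost $T$ if all its trees have depth at most $T$.*

Random real numbers, such as the entries of a Gaussian sketch, are included among the constants.

We study inputs depending on parameters $x\in\mathbb R^d$ and on small slacks $s=(s_1,\dots,s_q)$. Fix weights $w_1>\dots>w_q>0$ that are linearly independent over $\mathbb Q$. Put

$$s^{(0)}=(\varepsilon^{w_1},\dots,\varepsilon^{w_q}),$$

and let $s^{(i)}$ be $s^{(0)}$ with the sign of its $i$th entry reversed.

Fix a tree, a subfield $K\subseteq\mathbb R$ containing its constants, and a point $x_0$ whose coordinates are algebraically independent over $K$. If $d=0$, we take $K=\mathbb R$. Let $\mathcal A$ consist of the germs at $x_0$ of real analytic functions that are algebraic over $K(x)$. A nonzero $a\in\mathcal A$ has $a(x_0)\ne0$. Otherwise the constant term of its minimal polynomial, with denominators cleared, would be a nonzero polynomial over $K$ vanishing at $x_0$. Thus $\mathcal A$ is a field, and it contains $\sqrt a$ whenever $a(x_0)>0$.

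Give the monomial $s^\alpha$, $\alpha\in\mathbb Q^q$, the weight $\alpha\cdot w$. Distinct monomials have distinct weights. Let $\mathcal F$ consist of the series $\phi=\sum_\alpha a_\alpha(x)s^\alpha$, $a_\alpha\in\mathcal A$, with two properties. Only finitely many nonzero terms lie below any given weight. Also, the coefficients are holomorphic on a common complex neighborhood $\Omega$ of $x_0$, and for some $\varepsilon>0$

$$\|\phi\|_{\Omega,\varepsilon}=\sum_\alpha\sup_\Omega|a_\alpha|\;2^{\|\alpha\|_1}\varepsilon^{\alpha\cdot w}<\infty.\tag{2.1}$$

This norm is submultiplicative, and it stays finite when $\Omega$ and $\varepsilon$ shrink. Every nonzero $\phi\in\mathcal F$ factors as

$$\phi=a(x)s^\alpha(1+h),\tag{2.2}$$

where all terms of $h$ have positive weight. We call $\alpha$ the *leading exponent*. For small $\Omega$ we have $\|h\|_{\Omega,\varepsilon}\to0$ as $\varepsilon\to0$. The binomial series then shows that $\mathcal F$ is a field containing $\sqrt\phi$ whenever $a(x_0)>0$. Define the sign of $\phi$ to be that of $a(x_0)$.

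The tree can now be run on inputs from $\mathcal F$, and we call the resulting path the *formal path*. Its *critical values* are the nonzero series whose sign is tested or whose square root is requested. An index $i$ is *active* if some critical value has a leading exponent with $\alpha_i\neq0$. Let $I$ be the set of active indices.

LEMMA 2.1. *Suppose the inputs lie in $\mathcal F$ and contain only integer exponents. For all small $\varepsilon$, the real run follows the formal path in each of the following cases.*

(a) *$x$ is near $x_0$, and $s_i=\varepsilon^{w_i}u_i$ with $|u_i-1|<1/2$ for all $i$.*

(b) *$x=x_0$, and $s=s^{(i)}$ with $i\notin I$.*

PROOF. In case (a), $|u^\alpha|\le2^{\|\alpha\|_1}$, so the finitely many series on the path converge absolutely. Evaluation respects the four arithmetic operations. By (2.2) it also respects signs and nonnegative square roots.

In case (b), every value on the path contains only integer powers of $s_i$. Indeed, the arithmetic operations preserve this property, and so does a square root whose radicand has $\alpha_i=0$. All these series therefore converge to real numbers at $s^{(i)}$, and nonzero series have nonzero values. The leading monomial of a critical value does not contain $s_i$. Hence its sign is unchanged, and its formal square root, if taken, evaluates to the positive root. $\square$

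Define the *cubic length* of an analytic function at a point to be the least number of products of three linear forms whose sum is its cubic Taylor term. Affine substitutions do not increase it. If $\psi$ has cubic length $r$, the trilinear form $D^3\psi$ has rank at most $6r$. This remains true after a separate linear substitution in each argument.

LEMMA 2.2. (a) *Let $\Phi(y,v)$ and $v(y)$ be analytic, with $\nabla_v\Phi(y,v(y))=0$. The cubic length of $\psi(y)=\Phi(y,v(y))$ is at most that of $\Phi$ at the corresponding point.*

(b) *Suppose a straight-line program has $\ell$ multiplications, divisions and square roots, with nonzero divisors and positive radicands, and any number of affine operations. If $\phi_1,\dots,\phi_r$ are nonzero values of the program and $\kappa_j\in\mathbb R$, then $\sum_j\kappa_j\log|\phi_j|$ has cubic length at most $\ell+r$.*

PROOF. (a) Let $\gamma_1,\gamma_2,\gamma_3$ be the first three derivatives of $(y,v(y))$ along a line in $y$. Along this line,

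$$\psi'''=D^3\Phi[\gamma_1,\gamma_1,\gamma_1]+3D^2\Phi[\gamma_1,\gamma_2]+D\Phi[\gamma_3].$$

The vectors $\gamma_2,\gamma_3$ have only $v$ components. The last term therefore vanishes by the stationarity equation, and the middle term vanishes by its derivative. Since $\gamma_1$ is linear in the direction of the line, (a) follows.

(b) Let $y$ be the input, and introduce a variable $v_j$ for each of the $\ell$ operations. Every value of the program is affine in $(y,v)$. Operation $j$ is an equation $Q_j=0$, where $Q_j$ has the form $AB-v_j$, $v_jB-A$ or $v_j^2-A$, with $A,B$ affine. The Jacobian in $v$ is triangular with nonzero diagonal. So there are analytic multipliers $\lambda(y)$ for which

$$\sum_j\kappa_j\log|\phi_j(y,v)|+\sum_j\lambda_jQ_j(y,v)$$

is stationary in $(v,\lambda)$ at the computed values. Each summand has cubic length at most one. Apply (a). $\square$

The next lemma shows that an algorithm which notices each of many violated inequalities carries out, in effect, the work needed for a linear combination of them.

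LEMMA 2.3. *Let $g_1,\dots,g_q$ be polynomials with rational coefficients on an open ball $U$. Let the input $R(x,t)$ be formed from $x\in U$ and $t\in\mathbb R^q$ by rational affine operations and $q_0$ square roots, whose radicands are positive at $t=g(x)$. Suppose that for all small $\varepsilon$, all $x\in U$ and all $i\ge1$, the inputs with $t=g(x)+s^{(0)}$ and $t=g(x)+s^{(i)}$ are admissible and have no correct label in common.*

*If a randomized algorithm has error $1/3$ and cost $T$, then there are $x_0\in U$, a set $I$ with $|I|\ge q/3$, and nonzero numbers $\mu_i$, $i\in I$, with the following property. For small $\varepsilon$, some function*

$$\psi_\varepsilon(x,c)=\sum_{i\in I}c_ig_i(x)+h_\varepsilon\Big(x,\ (\varepsilon^{w_i}c_i)_{i\in I},\ (1-\varepsilon^{-w_j}\hat g_j(x))_{j\notin I}\Big)\tag{2.3}$$

*has cubic length at most $2T+q_0$ at $x=x_0$, $c_i=\mu_i\varepsilon^{-w_i}$. Here $\hat g_j$ is $g_j$ minus its first-order Taylor polynomial at $x_0$. The derivatives of $h_\varepsilon$ of order at most three at $(x_0,\mu,\mathbf 1)$ stay bounded as $\varepsilon\to0$.*

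PROOF. Draw $x$ uniformly from $U$, independently of the tree. Let $N_\varepsilon$ count the indices $i$ for which the runs at $s^{(0)}$ and $s^{(i)}$ take different paths. Both runs are correct with probability at least $1/3$, so $\mathbb E N_\varepsilon\ge q/3$. Since $N_\varepsilon\le q$, the reverse Fatou inequality gives

$$\mathbb E\limsup_{j\to\infty}N_{1/j}\ge q/3.$$

Hence some tree has $\limsup N_{1/j}\ge q/3$ on a set of $x$ of positive measure. This set contains a point $x_0$ whose coordinates are algebraically independent over the countable field generated by the constants of the tree. By Lemma 2.1, the active set at $x_0$ satisfies $|I|\ge q/3$.

Let $\phi_1,\dots,\phi_r$, $r\le T$, be the critical values, with leading exponents $\alpha^{(1)},\dots,\alpha^{(r)}$. Choose $\kappa$ outside finitely many hyperplanes, so that $\mu=\sum_j\kappa_j\alpha^{(j)}$ has support exactly $I$. Square roots of the zero series may be replaced by zero. By Lemma 2.2(b),

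$$L(x,t)=\sum_j\kappa_j\log|\phi_j|$$

has cubic length at most $2T+q_0$ throughout the region of Lemma 2.1(a). With $t_i=g_i(x)+\varepsilon^{w_i}u_i$, formula (2.2) gives

$$L=(\mu\cdot w)\log\varepsilon+L_0(x)+\sum_{i\in I}\mu_i\log u_i+E_\varepsilon(x,u).$$

Here $L_0$ is analytic, and $E_\varepsilon\to0$ uniformly on a fixed complex neighborhood of $(x_0,\mathbf 1)$. By Cauchy's estimates, the derivatives of $E_\varepsilon$ also tend to zero. Put

$$H_\varepsilon(x,\gamma,u)=\sum_{i\in I}(\gamma_iu_i-\mu_i\log u_i)-L_0(x)-E_\varepsilon(x,u).$$

Without $E_\varepsilon$, this function is stationary in $(u_i)_{i\in I}$ at $(x_0,\mu,\mathbf 1)$, with nonsingular Hessian $\operatorname{diag}(\mu_i)$. By the implicit function theorem, the stationary point persists for small $\varepsilon$. It depends analytically on $(x,\gamma,(u_j)_{j\notin I})$, with derivatives bounded as $\varepsilon\to0$. Let $h_\varepsilon$ be the stationary value.

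For $j\notin I$, substitute the affine function $t_j=g_j(x)-\hat g_j(x)+\varepsilon^{w_j}$, so that $u_j=1-\varepsilon^{-w_j}\hat g_j(x)$. Up to an additive constant,

$$\sum_{i\in I}c_it_i-L(x,t)=\sum_{i\in I}c_ig_i(x)+H_\varepsilon\big(x,(\varepsilon^{w_i}c_i)_{i\in I},u\big).$$

As a function of $(x,c,(t_i)_{i\in I})$, the left side has cubic length at most $2T+q_0$, because its first term is quadratic. Its stationary value in $(t_i)_{i\in I}$ is (2.3). Lemma 2.2(a) completes the proof. $\square$

## 3 Reverse pivots and pivoted blocks.

The *border rank* of a real trilinear form is the least $r$ such that it is a limit of forms of rank at most $r$. Write $\operatorname{br}(l,m,n)$ for the border rank of

$$\langle Z,XY\rangle=\operatorname{tr}(Z^TXY),\qquad X\in\mathbb R^{l\times m},\quad Y\in\mathbb R^{m\times n}.$$

It is monotone and subadditive in each argument. Bini's theorem gives $\operatorname{br}(p,p,p)\ge p^\omega\ge p^2$; see [1, Chapters 15 and 20].

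Call $R$ *Golub-pivoted* if $r_{ii}^2\ge\sum_{l=i}^jr_{lj}^2$ for all $i<j$. The algorithms of [15] start from such a matrix.

THEOREM 3.1. *Let $n\ge4$ and $p=\lfloor(n-1)/3\rfloor$. Suppose a randomized algorithm with error $1/3$ and cost $T$ decides whether $\tau(R)=|r_{nn}|$, or returns the index of a reverse pivot, for every Golub-pivoted upper triangular $R\in\mathbb R^{n\times n}$ with $\|R\|_2\|R^{-1}\|_2<5$. Then*

$$T\ge\frac{\operatorname{br}(p,p,p)}{36}-\frac p2\ge\frac{p^\omega}{36}-\frac p2.$$

PROOF. Let $a=11/10$ and $\rho=9/10$. For $n=3p+1$, take $x=(X,Y,Z)$ and

$$R=\begin{pmatrix}D&X&Z&0\\0&aI_p&Y&0\\0&0&I_p&0\\0&0&0&\rho\end{pmatrix},\qquad D=\rho\operatorname{diag}(\sqrt{t_1},\dots,\sqrt{t_p}).$$

For other $n$, place $2I_1$ or $2I_2$ in front as a direct summand. The first block row of the displayed matrix's inverse is $D^{-1}(I_p,\,-X/a,\,XY/a-Z,\,0)$. Its $i$th row has squared norm $g_i/(\rho^2t_i)$, where

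$$g_i=1+\|x_i\|^2/a^2+\|x_iY/a-z_i\|^2$$

and $x_i,z_i$ are the rows of $X,Z$. The last row of $R^{-1}$ has norm $1/\rho$.

Consider the point $X=Z=I_p$, $Y=0$, $t=g(x)$. The squared column norms in the four blocks are $2.289\ldots$, $2.21$, $2$ and $0.81$. Below the first block row, those of the last three blocks are $1.21$, $1$ and $0.81$. Up to permutations, $R$ is a direct sum of scalars and of equal $3\times3$ matrices. Their Frobenius norms give $\|R\|_2^2<6.6$ and $\|R^{-1}\|_2^2<3.1$. The rows of $R^{-1}$ not yet considered have norm at most $1<1/\rho$.

Near this point choose a small ball $U$ on whose closure $g_1>\dots>g_p$. For $x\in U$ and $t$ close to $g(x)$, the matrix $R$ is Golub-pivoted and has condition number below 5. At $s^{(0)}$ its only reverse pivot is the last column. At $s^{(i)}$ its only reverse pivot is the column containing the $i$th diagonal entry of $D$. Thus Lemma 2.3 applies with $q=q_0=p$.

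In (2.3), hold $c$ fixed, together with the rows $x_j,z_j$ for $j\notin I$. Each such $\hat g_j$ then depends only on $Y$, and it vanishes with its gradient at the base point. It therefore contributes nothing to a derivative that is of first order in $Y$. For directions $\dot X,\dot Z$ supported on the rows in $I$, we obtain

$$D^3\psi_\varepsilon[\dot X,\dot Y,\dot Z]=-\frac2a\sum_{i\in I}\mu_i\varepsilon^{-w_i}\,\dot x_i\dot Y\dot z_i^T+B_\varepsilon[\dot X,\dot Y,\dot Z],$$

where the trilinear forms $B_\varepsilon$ are bounded. The left side has rank at most $6(2T+p)$.

Replace $\dot x_i$ by $-a\varepsilon^{w_i}\dot x_i/(2\mu_i)$ and let $\varepsilon\to0$. The forms converge to $\sum_{i\in I}\dot x_i\dot Y\dot z_i^T$. Hence

$$\operatorname{br}(p,p,p)\le3\operatorname{br}(|I|,p,p)\le18(2T+p).\qquad\square$$

THEOREM 3.2. *There is an absolute constant $c_0>0$ with the following property. Let $3\le k<n$. Suppose a randomized algorithm with error $1/3$ and cost $T$ decides whether $R_{11}$ is a pivoted block, for every upper triangular $R\in\mathbb R^{n\times n}$ with $R_{11}$ nonsingular. Then*

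$$T\ge c_0\operatorname{br}(k,k,n).$$

PROOF. On inputs $\bar R_{11}\oplus0$ the algorithm performs the test (1.1). Theorem 3.1 and subadditivity give

$$\operatorname{br}(k,k,k)=O(T+k).\tag{3.1}$$

Now put $p=\lfloor k/2\rfloor$ and $\nu=n-k$, and take

$$R_{11}=\begin{pmatrix}I_p&X\\0&I_{k-p}\end{pmatrix},\qquad R_{12}=\begin{pmatrix}Z\\Y\end{pmatrix},\qquad R_{22}=0,\qquad Z_{ij}=t_{ij}-1.$$

By Cramer's rule, $R_{11}$ is pivoted exactly when the entries of $Z-XY$ and $Y$ are at most 1 in magnitude. Let $x=(X,Y)$ range over a small ball about zero, and set $g_{ij}=(XY)_{ij}$. Then $(Z-XY)_{ij}=s_{ij}-1$. So Lemma 2.3 applies with $q=p\nu$ and $q_0=0$.

Here $\hat g=(X-X_0)(Y-Y_0)$. The chain rule applied to (2.3) gives

$$D^3\psi_\varepsilon[\dot c,\dot X,\dot Y]=\langle C,\dot X\dot Y\rangle+o(1)\,\|\dot c\|\,\|\dot X\|\,\|\dot Y\|.$$

The matrix $C$ depends linearly on $\dot c$ and agrees with $\dot c$ on $I$. Its other entries come from the last argument of $h_\varepsilon$. The remainder is small because differentiating $h_\varepsilon$ in a coordinate of $c$ produces a positive power of $\varepsilon$.

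Thus $C$ ranges over a subspace of dimension $|I|$, and $\|\dot c\|\le\|C\|_F$. Choose orthonormal bases of these subspaces and pass to a convergent subsequence. We obtain a subspace $\mathcal C$ of dimension $|I|$ such that $\langle C,\dot X\dot Y\rangle$, restricted to $C\in\mathcal C$, has border rank at most $12T$.

The set of subspaces with this property is closed, and it is invariant under nonsingular row and column scalings. Multiply entry $(i,j)$ by $\lambda^{in+j}$ and let $\lambda\to0$. The exponents are distinct, so an echelon basis shows that $\mathcal C$ tends to a coordinate subspace. We may therefore assume that $\mathcal C$ consists of all matrices supported on a given set of at least $p\nu/3$ positions.

At least $p'=\lceil p/6\rceil$ rows contain at least $\nu'=\lceil\nu/6\rceil$ of these positions each. Restrict $\dot X$ to $p'$ such rows. Put $\dot Y=Y'H$, where $H$ is a $\nu'\times\nu$ Vandermonde matrix with distinct nodes. The form becomes $\langle CH^T,\dot XY'\rangle$. Any $\nu'$ columns of $H$ are independent, so the relevant rows of $CH^T$ can be prescribed freely. Hence $\operatorname{br}(p',k-p,\nu')\le12T$, and subadditivity gives $\operatorname{br}(k,k,n-k)=O(T)$.

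Together with (3.1), this yields $\operatorname{br}(k,k,n)=O(T+k)$. The term $k$ can be absorbed, since $\operatorname{br}(k,k,n)\ge k^2$ and $T\ge1$. $\square$

## 4 Preprocessed blocks.

Theorem 3.2 allows all trailing columns to be tested together. A dynamic method takes them one at a time, using stored information about $R_{11}$. We model this by allowing the tree, or its distribution, to depend on $R_{11}$ in any way. The input is only the pair $(b,\beta)$ of (1.1), with $\beta\ne0$.

THEOREM 4.1. *Suppose the $N=k(k+1)/2$ upper triangular entries of $R_{11}$ are algebraically independent over $\mathbb Q$, as they are for almost every block. Every randomized algorithm that performs the test (1.1) with error $\delta<1/2$ satisfies*

$$\sup_{b,\beta}\ \mathbb E\,[\text{number of constants read}]\ \ge\ (1-2\delta)N.$$

*Equality holds for some algorithm of cost $O(k^2)$.*

PROOF. Let $v_i$ be the rows of $R_{11}^{-1}$. The test (1.1) asks whether

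$$(v_ib)^2+\beta^2\|v_i\|^2\le1,\qquad i=1,\dots,k.\tag{4.1}$$

For the upper bound, toss a fair coin for the answer with probability $2\delta$. Otherwise read the $N$ entries of $R_{11}^{-1}$ and check (4.1), obtaining 1 as $\beta/\beta$.

For the lower bound, fix a rational $\beta>0$ with $\beta\|v_i\|<1$ for all $i$. Let $V$ be the upper triangular matrix with rows $v_i/(1-\beta^2\|v_i\|^2)^{1/2}$. The entries of $R_{11}$ are algebraic over those of $V$, so the $N$ entries of $V$ are algebraically independent too. Condition (4.1) reads $\|Vb\|_\infty\le1$. Put

$$b=V^{-1}(\mathbf 1-s).$$

The answer is yes at $s^{(0)}$ and no at every $s^{(i)}$, $i\ge1$.

Fix a tree, and use Section 2 with $d=0$ and $q=k$. Suppose the formal path reads $m$ constants and has active set $I$. We claim that

$$m\ge\sum_{i\in I}(k+1-i).\tag{4.2}$$

Let $K_0$ be the field generated by these constants. At least $N-m$ entries of $V$ are algebraically independent over $K_0$. Any assignment of real values to those entries extends to a derivation $\partial:\mathbb R\to\mathbb R$ that vanishes on $K_0$. So, as $\partial$ ranges over such derivations, the upper triangular matrices

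$$\Xi=(\partial V)V^{-1}$$

form a real vector space of dimension at least $N-m$.

On formal series, with the convergence requirement (2.1) dropped, define the derivation

$$\Delta=\partial+\xi,\qquad \xi=\sum_{i\le j\le k}\Xi_{ij}(s_j-1)\frac{\partial}{\partial s_i},$$

where the first summand acts on coefficients. Applying $\Delta$ to $Vb=\mathbf 1-s$ gives

$$(\partial V)b+V\Delta b=\Xi(\mathbf 1-s)=(\partial V)b.$$

Thus $\Delta b=0$. Also $\Delta$ annihilates $\beta$ and the constants read. Its kernel is closed under arithmetic operations and square roots. Therefore $\Delta\phi=0$ for every value $\phi$ on the formal path.

Put $s_{k+1}=1$ and $w_{k+1}=0$. Then $\xi$ is a combination of the operators $s_i\,\partial/\partial s_i$, which preserve weight, and the $N$ *lowering operators*

$$s_j\,\frac{\partial}{\partial s_i},\qquad 1\le i<j\le k+1.$$

These lower weight by the distinct positive amounts $w_i-w_j$. Their coefficients are $\Xi_{ij}$ for $j\le k$, and $-\sum_l\Xi_{il}$ for $j=k+1$. These coefficients determine $\Xi$, so they range over a space of dimension at least $N-m$. By taking an echelon basis, we see that at least $N-m$ different pairs $(i,j)$ occur as the most strongly lowering term of some $\xi$.

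Take such a pair, with coefficient $\theta\ne0$, and a critical value $\phi$ with leading term $as^\alpha$. The coefficient of $s^\alpha s_j/s_i$ in $\Delta\phi$ is $\theta a\alpha_i$, since every other contribution has greater weight. Hence $\alpha_i=0$ for every critical value, that is, $i\notin I$. There are $k+1-i$ pairs with first index $i$, so

$$N-m\le\sum_{i\notin I}(k+1-i).$$

This proves (4.2).

Now let the tree be random. Let $m_\varepsilon$ be the number of constants read at $s^{(0)}$. Let $S_\varepsilon$ be the sum of $k+1-i$ over those $i$ for which the runs at $s^{(0)}$ and $s^{(i)}$ take different paths. The error bound gives $\mathbb ES_\varepsilon\ge(1-2\delta)N$. By Lemma 2.1 and (4.2), each tree has $m_\varepsilon\ge S_\varepsilon$ for all sufficiently small $\varepsilon$. Since $S_\varepsilon\le N$,

$$\mathbb E\,m_\varepsilon\ge(1-2\delta)N-N\Pr(m_\varepsilon<S_\varepsilon).$$

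The last probability tends to zero as $\varepsilon\to0$. $\square$

Theorem 4.1 permits errors of chance but demands an exact test. The next theorem permits an arbitrarily coarse estimate but demands a guarantee.

THEOREM 4.2. *For every $k\ge2$ and $M\ge1$ there is a nonsingular upper triangular $R_{11}\in\mathbb R^{k\times k}$ with the following property. Any deterministic algorithm that returns, for all $b$ and all $\beta\neq0$, a value $\tilde\sigma$ with*

$$\sigma_{\min}(\bar R_{11})\le\tilde\sigma\le M\sigma_{\min}(\bar R_{11})$$

*has cost at least $N'=k(k-1)/2$.*

PROOF. Suppose every block has a correct tree of depth less than $N'$. Take

$$R_{11}=WD_t,\qquad D_t=\operatorname{diag}(t^k,t^{k-1},\dots,t),\qquad\beta=t^{k+1},\qquad 0<t<1/2.$$

Here $W$ ranges over a ball of unit upper triangular matrices on which $\|W^{-1}\|_2\le2$. Then $\beta\|R_{11}^{-1}\|_2\le1$. For $b=R_{11}y$, the formula for the inverse gives

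$$\|y\|\le\beta/\sigma_{\min}(\bar R_{11})\le\sqrt{2+\|y\|^2}.$$

Consequently

$$\|y\|\le1\ \Longrightarrow\ \tilde\sigma\ge\beta/2\ \Longrightarrow\ \|y\|\le2M.\tag{4.3}$$

Apart from their constants, there are only finitely many trees of depth less than $N'$. For each, correctness is a semialgebraic condition on $W$, $t$ and the constants. By semialgebraic choice [7, Chapter 6], a correct tree and its constants can be selected semialgebraically in $(W,t)$.

Partition the triples $(W,y,t)$, $\|y\|<1$, according to the shape of the selected tree and the path taken on the input $(WD_ty,\beta)$. Take a cell decomposition [7, Chapter 3] that respects this partition, has $t$ as last coordinate, and makes the constants continuous on each cell. Consider the lowest band above $t=0$ over an open cell. It contains a set $B_1\times B_2\times(0,t_0)$, where $B_1,B_2$ are closed balls of positive radius. On this set the shape and path are fixed and the constants are continuous.

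The path reads fewer than $N'=\dim B_1$ constants. For each $t<t_0$, the Borsuk–Ulam theorem gives antipodal points $W,W'$ on the boundary of $B_1$ at which these constants agree. On the input $(W'D_ty,\beta)$ with $y\in B_2$, the tree for $W$ then follows the same path as the tree for $W'$ and returns the same value. Using (4.3) first for $W'$ and then for $W$, we get

$$\|D_t^{-1}W^{-1}W'D_t\,y\|\le2M\qquad\text{for all }y\in B_2.$$

The matrix on the left is therefore bounded independently of $t$. Its $(i,j)$ entry is $t^{i-j}(W^{-1}W')_{ij}$. Hence $W^{-1}W'\to I_k$ as $t\to0$. This is impossible for antipodal points of a fixed sphere. $\square$

## 5 Algorithms.

The following procedures are standard. We record them for comparison with the lower bounds.

ALGORITHM 1. **Exact test of a pivoted block.**

**Step 1.** Compute $R_{11}^{-1}$ and $R_{11}^{-1}R_{12}$.

**Step 2.** Accept if $(R_{11}^{-1}R_{12})_{ij}^2+\|e_i^TR_{11}^{-1}\|^2\|R_{22}e_j\|^2\le1$ for all $i,j$.

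By Gu and Eisenstat [11, Lemma 3.1], the tested quantity is the square of the factor by which the corresponding exchange multiplies $|\det R_{11}|$. The work is one triangular inversion, one $k\times k$ by $k\times(n-k)$ product, and $O(n^2)$ further operations. Apart from this last term, it has the exponent given by Theorem 3.2. For $k=n-1$ it is $n^{\omega+o(1)}$, so the exponent in Theorem 3.1 is sharp.

ALGORITHM 2. **Relaxed reverse pivot**, for $0<f<1$.

**Step 1.** Draw a standard Gaussian matrix $G$ with $n$ rows and $\lceil C(1-f)^{-2}\log n\rceil$ columns, where $C$ is a large absolute constant.

**Step 2.** Solve $RB=G$, and return the index $l$ of a longest row of $B$.

The Gaussian form of the Johnson–Lindenstrauss lemma [13] gives $\|e_l^TR^{-1}\|\ge f/\tau(R)$ with probability at least $2/3$. The cost is $O((1-f)^{-2}n^2\log n)$. Pelleg, Avron and Toledo [16] use such sketches to find short rows of an inverse.

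Randomization likewise escapes Theorem 4.2, in the manner of Dixon [6]. Up to a factor $\sqrt2$, the norm $\|\bar R_{11}^{-1}\|_2$ is the larger of $\|R_{11}^{-1}\|_2$ and $(1+\|R_{11}^{-1}b\|^2)^{1/2}/|\beta|$. Store the first number and a Gaussian sketch $GR_{11}^{-1}$ with a sufficiently large constant number of rows. For each fixed input, $O(k)$ operations then give $M\le4$ with probability $0.99$.

## 6 Concluding remarks.

The relaxation factor of [15] changes the computational problem. For fixed $f<1$, sketching finds a reverse pivot within a logarithmic factor of the cost of a Golub pivot. For $f=1$, no randomized algorithm has a smaller exponent than inversion. For a preprocessed block, $O(k)$ work per column is possible when both approximation and a chance of failure are accepted. Theorems 4.1 and 4.2 show that an exact test, or a guaranteed estimate, costs order $k^2$.

All these bounds concern exact real inputs. The ties in Theorems 3.1, 3.2 and 4.1 are arbitrarily close, and we have not bounded the condition number in Theorem 4.2. We make no claim about fixed precision. It remains to determine how the optimal randomized cost grows as $f$ approaches 1.
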